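# Large deviations in directed percolation without the Burke property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the random walk version of Brownian directed percolation, which describes a series of discrete-time queues. For general integrable weights with essential infimum zero, we prove exact identities for the Lyapunov exponents of the stationary model, defined as lower limits. For integer-valued weights with an atom at zero, we deduce that the point-to-point exponents have the Jensen–Varadhan form only in the Bernoulli-geometric case. For all other such weights, the Ganesh–O'Connell–Prabhakar conjecture on queueing fixed points fails outside a discrete set of arrival rates. We also consider the corner growth model and the directed polymer, with weights that are unbounded above and satisfy an exponential moment condition. Their ergodic stationary measures on a row are neither Gibbsian nor ψ-mixing unless the weights are exponential, geometric or log-gamma.

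## 1. Introduction and results

Let $\{S_y:y\in\mathbb Z^2\}$ be i.i.d. copies of a non-constant random variable $S$ with essential infimum $0$ and mean $m<\infty$. Give the horizontal edge from $y-e_1$ to $y$ the weight $S_y$, and give every vertical edge the weight $0$. For $x\le y$, let $T(x,y)$ be the least weight of an up-right path from $x$ to $y$. Then $-T$ is the last passage time of Brownian directed percolation with the Brownian motions replaced by random walks. The upper tail of that model corresponds to small values of $T$.

The time constant was computed for Bernoulli weights by Seppäläinen [22], and for geometric and exponential weights by O'Connell [20]. Martin [19] extended these results to a family that includes the *Bernoulli-geometric* laws
$$\mathbb P(S=0)=p_0,\qquad \mathbb P(S=k)=p_1\Big(1-\frac{p_1}{1-p_0}\Big)^{k-1},\quad k\ge1. \tag{1.1}$$
Each of these computations rests on a version of Burke's theorem.

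For $x=(s,t)\in\mathbb R_+^2$ and $\lambda>0$, define the time constant and the Lyapunov exponent by
$$g(x)=\lim_{n\to\infty}\frac{T(0,\lfloor nx\rfloor)}n,\qquad \Lambda_x(\lambda)=\lim_{n\to\infty}-\frac1n\log\mathbb E\big[e^{-\lambda T(0,\lfloor nx\rfloor)}\big]. \tag{1.2}$$
Put $\phi(\lambda)=-\log\mathbb E[e^{-\lambda S}]$ and
$$f(\alpha)=\sup_{s\ge0}\{\alpha s-g(s,1)\},\qquad \kappa_\lambda(u)=\sup_{s\ge0}\{us-\Lambda_{s,1}(\lambda)\}.$$

Janjigian [12] used the Burke property to show that the Lyapunov exponent of the Brownian model is $\min_{z>0}\int_z^{z+\lambda}(tw+s/w)\,dw$, where $s$ counts lines and $t$ is time. The integrand is the time constant of the stationary model with parameter $w$. Formulas of the same kind hold in other solvable models [4, 8, 11, 23].

We say that $\Lambda$ has the *Jensen–Varadhan form* if there is a non-increasing function $\alpha$ from an open interval $\mathcal Z$ into $[0,m)$ such that, for all $s,t\ge0$ and $\lambda>0$,
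$$\Lambda_{s,t}(\lambda)=\sup_{[z,z+\lambda]\subset\mathcal Z}\int_z^{z+\lambda}\big(s\alpha(w)-tf(\alpha(w))\big)\,dw. \tag{1.3}$$
The Legendre transform of (1.3) is $\int(s\alpha(w)-tf(\alpha(w))-r)^+dw$, a weighted area between the flux $f$ and one of its chords. This is the entropy production of a shock, which is the cost that Jensen and Varadhan [15, 25] assign to a deviation of the exclusion process; see also [21]. One might therefore expect (1.3) to hold for general weights, with non-explicit $f$ and $\alpha$. Our first result shows that it does not. We assume
$$p_0:=\mathbb P(S=0)>0,\qquad p_1:=\mathbb P(S=1)>0,\qquad \mathbb P(0<S<1)=0. \tag{1.4}$$
Every integer-valued $S$ as above satisfies (1.4) after division by its least positive value.

**Theorem 1.1.** *Assume (1.4). Then $\Lambda$ has the Jensen–Varadhan form if and only if $S$ is Bernoulli-geometric.*

The proof goes through the stationary model, for which we obtain exact identities without assuming (1.4).

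### 1.1. Fixed points and the increment stationary model

Consider a queue that receives $A_k\ge0$ units of work in time slot $k$ and can serve $S_k$ units. The queue length and the departures are
$$Q_k=\max_{l\le k}\sum_{l<i\le k}(A_i-S_i),\qquad D_k=A_k+Q_{k-1}-Q_k.$$
A *fixed point of rate* $a\in(0,m)$ is a stationary sequence $A$ with $n^{-1}\sum_{k=1}^nA_k\to a$ almost surely, such that $D$ has the law of $A$ when $A$ is independent of the i.i.d. services. The existence of fixed points is treated in [9]. Their laws are unknown outside the solvable cases.

Given a fixed point, Kolmogorov's theorem yields a series of queues indexed by $j\in\mathbb Z$. Queue $j$ has services $S_{(k,j)}$, input $A^{j-1}$, output $A^j$ and lengths $Q^j$. Each $A^j$ has the law of $A$ and is independent of the weights above row $j$. Define $H$ on $\mathbb Z^2$ by
$$H(0)=0,\qquad H(k,j)-H(k-1,j)=A_k^j,\qquad H(k,j-1)-H(k,j)=Q^j_k .$$
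By induction, for $j<y_2$,
$$H(y)=\min\{H(y-e_1)+S_y,\ H(y-e_2)\}=\min_{k\le y_1}\{H(k,j)+T((k,j+1),y)\}. \tag{1.5}$$
Thus $H(ne_1)$ is the work leaving one queue in $n$ slots, and $H(-ne_2)$ is the work stored in $n$ consecutive queues. Their Lyapunov exponents are
$$\psi(\lambda)=\liminf_{n\to\infty}-\frac1n\log\mathbb E\big[e^{-\lambda H(ne_1)}\big],\qquad \chi(\lambda)=\liminf_{n\to\infty}-\frac1n\log\mathbb E\big[e^{-\lambda H(-ne_2)}\big].$$
Both are concave and non-decreasing.

**Theorem 1.2.** *Let $S$ be non-constant and integrable, with essential infimum $0$. For every fixed point and every $\lambda>0$,*
$$\chi(\lambda)=\kappa_\lambda(\psi(\lambda))=\int_0^\lambda f(\psi'(\theta))\,d\theta .$$

The first equality is the general version of the variational problem in [12]. To our knowledge, the second was available only where Burke's theorem allows both sides to be computed.

Ganesh, O'Connell and Prabhakar [9] showed that the rate functions of exponential tilts of the service law are preserved by the queue. They conjectured that these are the rate functions of the fixed points. By Varadhan's lemma, even the one-dimensional version of this conjecture implies that a fixed point of rate $a=\phi'(z)$ satisfies
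$$\psi(\lambda)=\psi_z(\lambda):=\phi(z+\lambda)-\phi(z)\qquad\text{for all }\lambda>0. \tag{1.6}$$
The conjecture holds for the laws (1.1), since i.i.d. sequences with a tilted law are then fixed points [19, Theorem 4.1 and Section 2.3].

**Theorem 1.3.** *Assume (1.4), and let $\tilde S$ have the law (1.1) with the same $p_0,p_1$. If a fixed point satisfies (1.6), then $\mathbb E[e^{-zS}]=\mathbb E[e^{-z\tilde S}]$.*

*Consequently, if $S$ is not Bernoulli-geometric, the rates at which the conjecture holds have no accumulation point in $(0,m)$. If $S$ is Poisson, or binomial with at least two trials, the conjecture holds at no rate.*

### 1.2. The corner growth model and the directed polymer

For models with vertex weights we prove a rigidity result at the microscopic level. Let $x\oplus y$ mean $\max(x,y)$ in the corner growth model and $\log(e^x+e^y)$ in the polymer. Let $\omega_k$ be i.i.d. copies of a non-constant real random variable $\omega$, and put $\omega(i,k]=\omega_{i+1}+\dots+\omega_k$. One row of the model maps heights $X$, independent of the weights, to heights
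$$Y_k=\bigoplus_{i\le k}\big(X_i+\omega(i-1,k]\big)=\omega_k+(Y_{k-1}\oplus X_k).$$

An ergodic law $\nu$ with finite mean $a>\mathbb E[\omega]$ is a *fixed point* if the increments $I'_k=Y_k-Y_{k-1}$ have joint law $\nu$ whenever the increments $I_k=X_k-X_{k-1}$ do. These are the fixed points of the $\cdot/GI/1$ queue [18] and their polymer analogues. They arise as the laws of Busemann increments along a row [10, 13]; see [1, 14] for recent work on general weights.

Call the corner growth model *solvable* if $\omega$ is exponential or geometric up to shift and positive scaling. Call the polymer solvable if $e^{-\omega}$ is gamma distributed [24]. Solvable models have i.i.d. fixed points.

**Theorem 1.4.** *Suppose that $\{\lambda:\mathbb E[e^{\lambda\omega}]<\infty\}=(-\infty,\lambda^*)$ with $0<\lambda^*\le\infty$, and that the model is not solvable. Let $\nu$ be a fixed point whose mean $a$ satisfies $\mathbb P(\omega>a)>0$.*

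*(a) For every $r\ge0$, the supremum of $\nu(E\mid E')-\nu(E)$ over $E\in\sigma(I_k:k\le-r)$ and non-null $E'\in\sigma(I_k:k\ge1)$ equals $1$. In particular, $\nu$ is not ψ-mixing.*

*(b) $\nu$ is not a Gibbs measure for any absolutely summable translation invariant interaction.*

*(c) In the corner growth model, $\nu$ is not a Markov chain of any finite order.*

The hypotheses cover, for example, Gaussian weights and every mean $a$. The characterizations of solvable weights in [3, 6] assume from the outset that the stationary measure is a product.

Several questions remain open. We do not show that the lower limits defining $\psi$ and $\chi$ are limits. We do not classify weight laws that violate (1.4), and Theorem 1.4 concerns rows only.

## 2. Proof of Theorem 1.2

We begin with the point-to-point model. The arguments in the next proof are of a standard type; compare [16].

**Proposition 2.1.** *The limits (1.2) exist and are homogeneous, convex and continuous in $x\in\mathbb R_+^2$. Moreover:*

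*(a) $\mathbb E[e^{-\lambda T(0,y)}]\le e^{-\Lambda_y(\lambda)}$ for $y\in\mathbb Z_+^2$. Also $\Lambda_{1,0}=\phi$, $g(1,0)=m$, and $g(1,t)\to0$ as $t\to\infty$.*

*(b) $g(x)-\varepsilon(\lambda)x_1\le\Lambda_x(\lambda)/\lambda\le g(x)$, where $\varepsilon(\lambda)\to0$ as $\lambda\downarrow0$.*

*(c) $(\phi(\lambda)-\Lambda_{1,t}(\lambda))/t\to\infty$ as $t\downarrow0$.*

*(d) If $y_n/n\to w$ with $w_2>0$, then $n^{-1}\log\mathbb P(T(0,y_n)\ge n(g(w)+\epsilon))\to-\infty$ for each $\epsilon>0$.*

*Proof.* The passage time $T(0,y)$ is non-decreasing in $y_1$ and non-increasing in $y_2$. Together with subadditivity, this gives existence, homogeneity, convexity and the inequality in (a). A union bound gives
$$k\phi(\lambda)-\log\tbinom{k+j}{k}\le-\log\mathbb E[e^{-\lambda T(0,(k,j))}]\le k\phi(\lambda).$$
These bounds and $0\le\Lambda_x(\lambda)/\lambda\le g(x)\le mx_1$ give continuity at the axes. For integer $t$, $g(1,t)$ is at most the expected minimum of $t+1$ weights. This proves (a).

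For (b), let $T^K$ be the passage time from $0$ to $y$ with weights $S\wedge K$. Let $\gamma$ be its first minimizing path in a fixed ordering. The event $\{e\in\gamma\}$ is decreasing in the weight of $e$, so
$$\mathbb E[T(0,y)]\le\mathbb E[T^K]+y_1\mathbb E[(S-K)^+].$$
Changing one column changes $T^K$ by at most $K$. The bounded differences inequality gives $\log\mathbb E[e^{-\lambda T^K}]\le-\lambda\mathbb E[T^K]+\lambda^2K^2y_1/8$. Take $K=\lambda^{-1/3}$.

For (c), consider the $k+1$ paths from $0$ to $(k,1)$. Tilt the weights on one of them by $e^{-\lambda S}$. The excess weights of the other paths then form two independent random walks with positive drift. The chosen path is therefore the unique minimizer with tilted probability at least some $c>0$. Summing over paths gives $\Lambda_{k,1}(\lambda)\le k\phi(\lambda)-\log(ck)$, and (c) follows by convexity.

For (d), choose $N$ and $b\in\mathbb Z_+^2$ with $b_1>Nw_1$, $b_2<Nw_2$ and $\mathbb E[T(0,b)]<N(g(w)+\epsilon)$. From each point $(0,i(b_2+1))$ with $0\le i\le\delta n$, concatenate $\lceil n/N\rceil$ optimal paths with displacement $b$. These chains depend on disjoint sets of weights. For small $\delta$ and large $n$, each ends below and to the right of $y_n$, so its weight bounds $T(0,y_n)$ from above. Each has weight at least $n(g(w)+\epsilon)$ with probability $o(1)$. ∎

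It follows that $f$ is finite, convex and continuous on $[0,m)$, that $f(0)=0$, and that the supremum defining $f$ is attained there. For $\alpha\in[0,m)$, the linear function
$$h_\alpha(x)=\alpha x_1-f(\alpha)x_2$$
satisfies $h_\alpha\le g$ on $\mathbb R_+^2$.

We use two consequences of (1.5). First, $H(x)\le H(y)+T(y,x)$ for $y\le x$. Equality holds along the *backward path* from $x$, obtained by repeatedly stepping to a minimizing predecessor.

Second, let $q\le0$ be a lattice point and put $\mathcal E_q=\{y:y_1>q_1,\ y_2\ge q_2\}$. Condition on $A^{q_2-1}$ and on the weights outside $\mathcal E_q$ in rows $q_2$ and above. The weights in $\mathcal E_q$ remain i.i.d., and
$$H(q)=H(q)-H(0)\ \text{ is non-increasing in the weights in }\mathcal E_q. \tag{2.1}$$
It does not depend on those with $y_1>0$.

**Lemma 2.2.** *We have $\psi(\lambda)\le a\lambda$, and $\chi(\lambda)\le C\lambda$ for a constant $C$. Moreover $\psi(\lambda)<\phi(\lambda)$ and*
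$$\psi(\lambda)=\inf_{t\ge0}\{\Lambda_{1,t}(\lambda)+t\chi(\lambda)\},\qquad \chi(\lambda)=\kappa_\lambda(\psi(\lambda)). \tag{2.2}$$

*Proof.* The bound on $\psi$ is Jensen's inequality. Choose $a'\in(a,m)$ and $\theta>0$ with $\theta a'<\phi(\theta)$. By (1.5),
$$H(-ne_2)\le\sup_{k\ge0}\Big\{\sum_{-k<i\le0}A_i^{-n}-a'k\Big\}+\sup_{k\ge0}\{a'k-T((-k,1-n),0)\}.$$
The first term is finite, with a law not depending on $n$. A sum over paths bounds the exponential moment of order $\theta$ of the second term by $(1-e^{\theta a'-\phi(\theta)})^{-n}$. Hence $\mathbb P(H(-ne_2)\le Cn)\to1$ for some $C$, and $\chi(\lambda)\le C\lambda$.

The two terms on the right of $H(ne_1)\le H(-je_2)+T(-je_2,ne_1)$ are independent. Let $j\to\infty$ along a sequence realizing $\chi(\lambda)$, with $n=\lfloor j/t\rfloor$. This gives $\le$ in the first identity of (2.2). If $\chi(\lambda)=0$, it follows that $\psi(\lambda)=0$, and all the claims hold.

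Suppose that $\chi(\lambda)>0$. Following the backward path from $ne_1$ gives, for integer $K$,
$$H(ne_1)\ge\min_{0\le j\le Kn}\{H(-je_2)+T(-je_2,ne_1)\}\wedge H(-Kne_2).$$
A union bound and Proposition 2.1(a) give the reverse inequality when $K$ is large. By Proposition 2.1(c), the infimum is less than $\phi(\lambda)$ and is attained at some $t\in(0,\infty)$. Substituting $s=1/t$ gives the second identity. ∎

It remains to show that $\chi'=f(\psi')$. The idea is to cut the backward path of an optimal deviation where its height meets the plane $h_{\psi'}$, and to replace the removed part by a straight path.

For $q\in-\mathbb R_+^2$ and $\rho\in\mathbb R$, let $R(q,\rho)$ be the infimum of
$$\liminf_{i\to\infty}-n_i^{-1}\log\mathbb P(H(q_i)\le n_i\rho_i)$$
over real $n_i\to\infty$, reals $\rho_i\to\rho$ and lattice points $q_i\le0$ with $q_i/n_i\to q$. Define $J(w,\tau)$ for $w\in\mathbb R_+^2$ in the same way, using the events $\{T(0,w_i)\le n_i\tau_i\}$. Both functions are non-negative and homogeneous. A diagonal argument shows that they are lower semicontinuous and that the infima are attained. Proposition 2.1 and the bound $H(q)\ge-T(q,0)$ give
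$$J(w,\tau)\ge\Lambda_w(\lambda)-\lambda\tau,\qquad\text{and hence}\qquad J(w,\tau)=0\ \Rightarrow\ \tau\ge g(w), \tag{2.3}$$
$$R(q,\rho)<\infty\ \text{ and }\ q_2<0\ \Rightarrow\ \rho\ge-g(-q). \tag{2.4}$$

The next lemma plants a light path, a device also used for large deviations of random metrics in [2]. The difficulty here is that the planted path must not lower the height at the origin.

**Lemma 2.3.** *Let $t>0$ and $q\le x=-te_2$. Suppose that $\rho\ge h_\alpha(q)$ and $r\ge h_\alpha(x)$ for some $\alpha\in[0,m)$. Then for all $\mu>0$,*
$$t\chi(\mu)\le\mu r+R(q,\rho)+J(x-q,r-\rho).$$

*Proof.* Put $w=x-q$ and $\tau=r-\rho$, and assume that the right side is finite. Fix a small $\epsilon>0$. Choose $N$, a point $b\in\mathbb Z_+^2$ with $|b-Nw|\le\epsilon N$, and then $K$, so that the event
$$\{T(0,b)\le N(\tau+\epsilon),\ \text{and all weights in the box }[0,b]\text{ are at most }K\} \tag{2.5}$$
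has probability at least $e^{-N(J(w,\tau)+\epsilon)}$.

Let $n,q_n,\rho_n$ run along a sequence realizing $R(q,\rho)$, and set
$$E=\{H(q_n)\le n\rho_n\}\cap\{T(y,0)\ge h_\alpha(-y)-\epsilon n\text{ for all }q_n\le y\le0\}.$$
The second event has probability tending to one, by Proposition 2.1(a),(b) and a union bound. Both events are increasing in the weights in $\mathcal E_{q_n}$. Harris' inequality gives $\mathbb P(E)\ge e^{-nR(q,\rho)-o(n)}$.

Place $\lfloor n/N\rfloor$ translates of the box corner to corner, starting at $q_n$. If the last corner lies left of column $0$, join it to that column by a horizontal segment, which has $O(\epsilon n)$ edges. The endpoint $x_n$ of this chain satisfies $x_n=nx+O(\epsilon n)$ and has a non-negative first coordinate.

Resample the weights of the boxes and the segment independently. Let $E'$ be the event that the new weights satisfy (2.5) in every box and are at most $m$ on the segment. Then $E'$ is independent of $E$, and $\mathbb P(E')\ge e^{-n(J(w,\tau)+O(\epsilon))}$.

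Define $H'$ by (1.5), using the new weights and the values of $H$ on the row below $q_n$. Then $H'(q_n)=H(q_n)$, and $H'(x_n)-H'(0)$ has the law of $H(x_n)$. We claim that on $E\cap E'$,
$$H'(x_n)-H'(0)\le nr+O(\epsilon n). \tag{2.6}$$

Take an optimal path for $H'(0)$. If it avoids the resampled edges, then $H'(0)\ge H(0)=0$. Since $H'(x_n)\le H(q_n)+n\tau+O(\epsilon n)$, (2.6) follows.

Otherwise, let $y$ be the right endpoint of its last resampled edge, so that $H'(0)\ge H'(y)+T(y,0)$. For some $v\in[0,1]$ we have
$$y=n(x-vw)+O(\epsilon n),\qquad H'(x_n)\le H'(y)+nv\tau+O(\epsilon n).$$
Hence $H'(x_n)-H'(0)\le n(v\tau+h_\alpha(x-vw))+O(\epsilon n)$. By hypothesis, $h_\alpha(x-vw)\le(1-v)r+v\rho=r-v\tau$. This proves (2.6).

Since $H$ is non-decreasing along rows, $H(x_n)$ bounds the height on column $0$ in the same row. Therefore
$$(t-O(\epsilon))\chi(\mu)\le\mu r+R(q,\rho)+J(w,\tau)+O(\epsilon).$$
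Let $\epsilon\downarrow0$. ∎

**Lemma 2.4.** *Suppose that $\alpha=\psi'(\lambda)$ exists and is positive. Put $c=\psi(\lambda)-\lambda\alpha$, and let $s_*$ maximize $\alpha s-g(s,1)$. For all large $L$ there are $q\le0$ with $q_2<0$ and $\rho\in\mathbb R$ such that*
$$R(q,\rho)+J(e_1-q,\alpha-\rho)\le c \tag{2.7}$$
*and the following hold.*

*(i) If $\rho\ne h_\alpha(q)$, then $|q|_1=L$.*

*(ii) If $\rho<h_\alpha(q)$, then $|q_1|\le s_*|q_2|$.*

*Proof.* Let $n$ run along a sequence realizing $\psi(\lambda)$. Tilt the measure by $e^{-\lambda H(ne_1)}$. Differentiability of $\psi$ and the exponential Markov inequality show that $H(ne_1)/n\to\alpha$ in tilted probability. So for some $\epsilon_n\to0$, the event $E_n=\{|H(ne_1)-\alpha n|\le\epsilon_nn\}$ has probability at least $e^{-cn-o(n)}$.

Since $\psi(\lambda)>0$, Lemma 2.2 lets us choose $K$ and $\delta>0$ with $K\chi(\lambda)>\psi(\lambda)$ and $\Lambda_{1,\delta}(\lambda)>\psi(\lambda)$. Fix $L>K$. We discard three parts of $E_n$.

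- If the backward path from $ne_1$ reaches depth $\lfloor Kn\rfloor$ before column $0$, then $H(-\lfloor Kn\rfloor e_2)\le H(ne_1)$. This part has probability at most $e^{n(\lambda\alpha-K\chi(\lambda)+o(1))}$.
- If it reaches column $0$ at depth at most $\delta n$, then $T(-\lfloor\delta n\rfloor e_2,ne_1)\le H(ne_1)$. This part has probability at most $e^{n(\lambda\alpha-\Lambda_{1,\delta}(\lambda)+o(1))}$.
- By Proposition 2.1(d), it is superexponentially unlikely that $H(y)<-(m+1)Ln$ for some $y\le0$ with $|y|_1\le Ln$ and $y_2\le-\delta n$.

Each of these probabilities is exponentially smaller than $e^{-cn}$.

On the rest of $E_n$, follow the backward path from its first visit to column $0$ until $|y|_1=\lfloor Ln\rfloor$. We select vertices $y'\le y$ on this stretch, and an integer $\sigma$, according to the sign of $H-h_\alpha$.

1. If $H-h_\alpha$ vanishes or changes sign on a step, let $y',y$ be the ends of that step, and let $\sigma=\lfloor h_\alpha(y)\rfloor$.
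2. If it is positive throughout, let $y'=y$ be the last vertex, and let $\sigma=\lfloor H(y)\rfloor$.
3. If it is negative throughout, let $y'=y$ be the first vertex with $|y_1|\ge s_*|y_2|$, or the last vertex if there is none. Again let $\sigma=\lfloor H(y)\rfloor$.

Since $H(y')\le H(y)$, in every case $H(y')\le\sigma+O(1)$ and $H(y)\ge\sigma-O(1)$. Thus both of the events
$$\{H(y')\le\sigma+O(1)\},\qquad\{T(y,ne_1)\le\alpha n-\sigma+o(n)\}$$
occur. For deterministic $y',y,\sigma$ they are negatively correlated, by (2.1) and Harris' inequality.

There are polynomially many choices of the case and of $(y',y,\sigma)$. Take the most likely one. Pass to a subsequence along which the case is constant, $y/n\to q$ and $\sigma/n\to\rho$. This gives (2.7), with $q_2\le-\delta$.

In case 1, $\rho=h_\alpha(q)$. In case 2, $\rho\ge h_\alpha(q)$ and $|q|_1=L$. In case 3, $\rho\le h_\alpha(q)$ and $|q_1|\le s_*|q_2|$. If moreover $|q|_1<L$ in case 3, then $|q_1|=s_*|q_2|$, and (2.4) gives $\rho\ge-g(-q)=h_\alpha(q)$. This proves (i) and (ii). ∎

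*Proof of Theorem 1.2.* By Lemma 2.2, it suffices to prove $\beta=f(\alpha)$ at every $\lambda$ where $\alpha=\psi'(\lambda)$ and $\beta=\chi'(\lambda)$ exist. Note that $\alpha\le a<m$.

If $\alpha=0$, then $\psi$ is constant on $[\lambda,\infty)$. Since $\kappa_\mu$ is non-increasing in $\mu$ and $\chi$ is non-decreasing, (2.2) shows that $\chi$ is also constant there. Thus $\beta=0=f(0)$.

Let $\alpha>0$, and take $(q,\rho)$ from Lemma 2.4. We first check that the segment from $(q,\rho)$ to $(e_1,\alpha)$ lies on or above the graph of some $h_{\alpha'}$. If $\rho\ge h_\alpha(q)$, take $\alpha'=\alpha$. Otherwise, by (ii), $g(\cdot,1)$ has a subgradient $\alpha'\in[0,\alpha]$ at $|q_1|/|q_2|$. Then $\rho\ge-g(-q)=h_{\alpha'}(q)$ by (2.4), and $\alpha\ge h_{\alpha'}(e_1)$.

The segment crosses column $0$ at the point $(-te_2,r)$, where
$$v=\frac1{1+|q_1|},\qquad t=v|q_2|>0,\qquad r=\alpha+v(\rho-\alpha).$$
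Apply Lemma 2.3, then homogeneity and (2.7), then (2.3), and finally (2.2). For all $\mu>0$,
$$\begin{aligned}t\chi(\mu)&\le\mu r+c-J\big((1,t),\alpha-r\big)\\&\le(\mu-\lambda)r+\psi(\lambda)-\Lambda_{1,t}(\lambda)\ \le\ (\mu-\lambda)r+t\chi(\lambda).\end{aligned}$$
Hence $r=t\beta$. Equivalently,
$$\rho=\alpha q_1-\beta q_2=h_\alpha(q)+(\beta-f(\alpha))|q_2|. \tag{2.8}$$

Suppose that $\beta\ne f(\alpha)$. Then $|q|_1=L$ by (i). Let $L\to\infty$ along a sequence with $q/L\to-w$, and put $\tau=\alpha w_1-\beta w_2$. Dividing (2.7) by $L$ and using lower semicontinuity gives
$$R(-w,-\tau)=J(w,\tau)=0.$$
By (2.3), $\tau\ge g(w)$. Since $\alpha<m$, this forces $w_2>0$, and then (2.4) gives $\tau=g(w)$.

With $s=w_1/w_2$, we have shown that $\beta=\alpha s-g(s,1)$. Therefore $\beta<f(\alpha)$ and $s\ne s_*$. By (2.8) and (ii), $s<s_*$. Put $\eta=w_2(s_*-s)>0$. Then
$$g(w+\eta e_1)-g(w)=\alpha\eta-w_2(f(\alpha)-\beta)<\alpha\eta.$$

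Now use $H(\lfloor\eta n\rfloor e_1)\le H(q_n)+T(q_n,\lfloor\eta n\rfloor e_1)$ along a sequence realizing $R(-w,-g(w))=0$. By Proposition 2.1(d),
$$\eta\psi(\lambda)\le\lambda\big(g(w+\eta e_1)-g(w)\big).$$
Thus $\psi(\lambda)<\lambda\psi'(\lambda)$, which contradicts concavity. ∎

## 3. Proof of Theorems 1.1 and 1.3

Assume (1.4). We show that for large $\lambda$ the function $\kappa_\lambda$ depends, to order $e^{-\lambda}$, only on $p_0$ and $p_1$.

For $d\in\{0,1\}$, let $T^{(d)},\Lambda^{(d)},\kappa^{(d)}$ refer to the model in which edges of weight greater than $d$ are deleted. The passage time is infinite if no path remains. These objects depend on the law of $S$ only through $p_0,p_1$.

**Lemma 3.1.** *Let $\epsilon_d=p_0^{-1}\mathbb E[e^{-\lambda S};S>d]$. Then $0\le\Lambda^{(d)}_{s,t}(\lambda)-\Lambda_{s,t}(\lambda)\le s\epsilon_d$. Consequently,*
$$\kappa_\lambda^{(d)}(u)\le\kappa_\lambda(u)\le\kappa^{(d)}_\lambda(u+\epsilon_d).$$

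*Proof.* The lower bound is clear. Choose an optimal path for $T=T(0,y)$ by a fixed rule. Suppose that $B$ is the set of its edges with weight greater than $d$. If the weights in $B$ are set to zero, then $T^{(d)}$ becomes $T-\sum_{e\in B}S_e$. Moreover, every optimal path then contains all of $B$.

Let $\Pi$ be the set of horizontal edges common to all optimal paths for $T^{(d)}$. Integrating out the weights in $B$ gives
$$\mathbb E[e^{-\lambda T}]\le\sum_B\epsilon_d^{|B|}\,\mathbb E\big[e^{-\lambda T^{(d)}};\ B\subset\Pi,\ S=0\text{ on }B\big]\le(1+\epsilon_d)^{y_1}\,\mathbb E\big[e^{-\lambda T^{(d)}}\big],$$
because $|\Pi|\le y_1$. ∎

The case $d=0$ is explicit. The greedy path moves right until it is blocked and then moves up. It shows that $T^{(0)}(0,(k,j))=0$ exactly when a sum of $j+1$ independent geometric variables, each of mean $s_0=p_0/(1-p_0)$, is at least $k$. By Cramér's theorem,
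$$\kappa^{(0)}(u)=\log\frac{1-p_0}{1-p_0e^u},\qquad 0<u<-\log p_0 .$$
The greedy path also gives $g(s,1)=0$ for $s\le s_0$. For $s>s_0$, Lemma 3.1 with large $\lambda$ gives $g(s,1)>0$. Hence
$$f(\alpha)=(s_0+o(1))\,\alpha\qquad\text{as }\alpha\downarrow0. \tag{3.1}$$

**Lemma 3.2.** *Let $z>0$ and suppose that*
$$\kappa_\lambda(\psi_z(\lambda))=\int_z^{z+\lambda}f(\phi'(w))\,dw\qquad\text{for all }\lambda>0. \tag{3.2}$$
*Then $\mathbb E[e^{-zS}]=\mathbb E[e^{-z\tilde S}]$.*

*Proof.* Let $u=\log(\mathbb E[e^{-zS}]/p_0)$, which lies in $(0,-\log p_0)$. As $\lambda\to\infty$,
$$\Delta:=u-\psi_z(\lambda)=\frac{p_1}{p_0}e^{-z-\lambda}+o(e^{-\lambda}).$$
By Lemma 3.1, the convex functions $\kappa^{(1)}_\lambda$ converge pointwise to $\kappa^{(0)}$ near $u$. Their difference quotients at points tending to $u$ therefore converge to
$$s_1=(\kappa^{(0)})'(u)=\frac{p_0e^u}{1-p_0e^u}>s_0.$$

Since $\epsilon_1=o(e^{-\lambda})$, the left side of (3.2) equals $\kappa_\lambda^{(1)}(u)-s_1\Delta+o(e^{-\lambda})$. In particular, it tends to $\kappa^{(0)}(u)$. By (3.1), the right side then equals $\kappa^{(0)}(u)-s_0\Delta+o(e^{-\lambda})$. Thus
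$$\lim_{\lambda\to\infty}e^\lambda\big(\kappa^{(1)}_\lambda(u)-\kappa^{(0)}(u)\big)=(s_1-s_0)\frac{p_1}{p_0}e^{-z}. \tag{3.3}$$

Choose $\tilde z>0$ with $\mathbb E[e^{-\tilde z\tilde S}]=p_0e^u$. The i.i.d. sequence with the law of $\tilde S$ tilted by $e^{-\tilde z\tilde S}$ is a fixed point for $\tilde S$ [19]. By Theorem 1.2, the pair $(\tilde S,\tilde z)$ satisfies (3.2), and hence (3.3). Everything in (3.3) except $z$ is determined by $p_0,p_1,u$. So $z=\tilde z$. ∎

*Proof of Theorem 1.3.* Theorem 1.2 and (1.6) give (3.2), so Lemma 3.2 applies. Distinct Laplace transforms agree only at isolated points of $(0,\infty)$, and $\phi'$ is a homeomorphism from $(0,\infty)$ onto $(0,m)$.

Poisson and binomial laws have increasing hazard rates. The hazard rate of $\tilde S$ on $\{1,2,\dots\}$ is constant and equals that of $S$ at $1$. In the cases listed, $\tilde S$ is therefore strictly stochastically larger than $S$, and the transforms agree at no $z>0$. ∎

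*Proof of Theorem 1.1.* If $S$ is Bernoulli-geometric, then (3.2) holds for all $z>0$, as noted above. As $z$ varies, $\psi_z(\lambda)$ ranges over $(0,\phi(\lambda))$. The convex function $s\mapsto\Lambda_{s,1}(\lambda)$ has slopes in $[0,\phi(\lambda)]$. Legendre duality gives (1.3) with $\alpha=\phi'$ and $\mathcal Z=(0,\infty)$.

Conversely, assume (1.3). Taking $t=0$ gives $\phi(\lambda)=\sup_z\int_z^{z+\lambda}\alpha$ for all $\lambda>0$. Since $\phi$ is not linear, $\mathcal Z$ is bounded below. After a translation, $\mathcal Z=(0,\infty)$ and $\alpha=\phi'$.

Fix $\lambda$, let $u(z)=\psi_z(\lambda)$, and let $v(z)$ be the right side of (3.2). Then (1.3) reads $\Lambda_{s,1}(\lambda)=\sup_z\{su(z)-v(z)\}$. The function $u$ is strictly decreasing, and
$$\frac{v'(z)}{u'(z)}=\frac{f(\phi'(z))-f(\phi'(z+\lambda))}{\phi'(z)-\phi'(z+\lambda)}$$
is non-negative and non-increasing in $z$. Hence $v$ is a convex non-decreasing function of $u$, and each $z$ is a maximizer for some $s\ge0$. This gives (3.2) for all $z$. By Lemma 3.2, $S$ and $\tilde S$ have the same Laplace transform. ∎

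## 4. Proof of Theorem 1.4

Subtracting a constant from the weights and the increments, we assume that $\mathbb E[\omega]=0$. Let $F$ be the law of $\omega$, and put
$$\Phi(z)=\log\mathbb E[e^{z\omega}],\qquad F_z(dx)=e^{zx-\Phi(z)}F(dx).$$
Note that $\Phi(z)\to\infty$ as $z\uparrow\lambda^*$. Let $I$ have law $\nu$, and write $V_k=Y_k-X_k$. For $\ell\le n$,
$$Y_n-Y_\ell=\omega(\ell,n]\oplus(U_{\ell,n}-Y_\ell),\qquad U_{\ell,n}=\bigoplus_{\ell<i\le n}\big(X_i+\omega(i-1,n]\big). \tag{4.1}$$

In queueing language, we bias the future departures to be fast. This forces a long queue at time $0$, so the preceding departure increments are service times.

**Lemma 4.1.** *There are $\theta,\delta>0$ such that $Z_n:=\mathbb E[e^{-\theta(Y_n-Y_0)}]\ge e^n$ for large $n$, and such that the measures $d\mathbb P_n=Z_n^{-1}e^{-\theta(Y_n-Y_0)}d\mathbb P$ satisfy $\mathbb P_n(V_0\le\delta n)\to0$.*

*Proof.* By (4.1), $Z_n\le e^{n\Phi(-\theta)}<\infty$. Choose $b>a'>a$ and $\eta>0$ so that $\{\omega\ge b\}$ and $\{\omega\le-\eta\}$ have positive probability. Choose an integer $L$ with $a'(L+1)-bL<-\eta$. Consider the event that

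- $\omega_k\ge b$ for $-Ln<k\le0$,
- $\omega_k\le-\eta$ for $0<k\le n$, and
- $X_k-X_{1-Ln}\le a'(L+1)n$ for $0<k\le n$.

By the ergodic theorem, it has probability at least $e^{-Cn}$. On it, (4.1) gives $Y_n-Y_0\le-\eta n+\log2$ for large $n$. So a sufficiently large $\theta$ gives $Z_n\ge e^n$.

Next, $Y_n-Y_0$ is at least $\omega(0,n]$, and also at least $X_n-X_0+\omega_n-V_0$. Average these bounds with weights $\epsilon$ and $1-\epsilon$. Since $X_n-X_0$ has the law of $Y_n-Y_0$, Jensen's inequality gives
$$\mathbb P_n(V_0\le\delta n)\le Ce^{n(\theta\delta+\Phi(-\epsilon\theta))}Z_n^{-\epsilon}\le Ce^{n(\theta\delta+\Phi(-\epsilon\theta)-\epsilon)}.$$
As $\Phi(-\epsilon\theta)=o(\epsilon)$, the exponent is negative for suitable $\epsilon$ and $\delta$. ∎

**Proposition 4.2.** *Along a subsequence, the law of $(I'_k)_{k\le0}$ under $\mathbb P_n$ converges weakly to a mixture $\mu$ of the product measures $F_z^{\otimes}$. In the corner growth model, the finite-dimensional marginals converge in total variation.*

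*Proof.* We restrict to the infinitely many $n$ with $Z_n=\max_{k\le n}Z_k$. Fix $j$ and let $\xi=(\omega_{1-j},\dots,\omega_0)$. A superscript $x\in\mathbb R^j$ means that $\xi$ has been replaced by $x$. Under $\mathbb P_n$, the density of $\xi$ with respect to $F^{\otimes j}$ is
$$u_n(x)=\mathbb E[W^x]/Z_n,\qquad W^x=e^{-\theta(Y_n^x-Y_0^x)}.$$
By (4.1), $|\log W^x-\log W^{x'}|\le\theta|Y_0^x-Y_0^{x'}|\le\theta|x-x'|_1$.

*Step 1: domination.* For $\ell\le n$ put $\Gamma=\omega(\ell,n]\oplus(U_{\ell,n}-Y_0^x)$. This variable is independent of $\xi$ and $\omega_1,\dots,\omega_\ell$. Since $Y_n^x-Y_0^x\ge\min(0,\omega(0,\ell])+\Gamma$,
$$\mathbb E[W^x]\le2e^{\ell\Phi(-\theta)}\,\mathbb E[e^{-\theta\Gamma}].$$
If $\xi\ge0$ and $\omega(0,\ell]\ge|x|_1$, then $Y_\ell\ge Y_0^x$, and so $Y_n-Y_\ell\le\Gamma$. Hence
$$Z_n\ge Z_{n-\ell}\ge\mathbb P(\omega\ge0)^j\,\mathbb P(\omega(0,\ell]\ge|x|_1)\,\mathbb E[e^{-\theta\Gamma}].$$
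Together these give
$$u_n(x)\le\frac{C_je^{\ell\Phi(-\theta)}}{\mathbb P(\omega(0,\ell]\ge|x|_1)}.$$
This also holds for $\ell>n$, because $u_n\le e^{n\Phi(-\theta)}$.

Choose $z_0\in(0,\lambda^*)$ with $\Phi(z_0)>\Phi(-\theta)$, and take $\ell=\lceil|x|_1/\Phi'(z_0)\rceil$. Cramér's theorem gives $u_n(x)\le C_j'e^{z_0|x|_1}$, which is integrable. By Arzelà–Ascoli and a diagonal argument, there is a subsequence along which, for every $j$, $u_n$ converges locally uniformly and in $L^1$ to a density $u^{(j)}$.

*Step 2: dependence on the sum.* Each $I_k$ has the law of $I_k'\ge\omega_k$. So $\mathbb P(I_k\le-\epsilon n)$ decays superexponentially for each $\epsilon>0$. By Cauchy–Schwarz, the same holds under $\mathbb P_n$. We have
$$Y_0=(Y_{-j}+\omega(-j,0])\oplus U_{-j,0},\qquad U_{-j,0}\le\max_{-j<k\le0}X_k+|\xi|_1+\log j .$$
Lemma 4.1 and the tightness of $\xi$ now show that the event
$$G_n=\Big\{Y_{-j}\ge\max_{-j<k\le0}X_k+\delta n/3\Big\}$$
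has $\mathbb P_n$-probability tending to one. Hence $I'_k-\omega_k\to0$ in $\mathbb P_n$-probability for $-j<k\le0$. In the corner growth model, these differences vanish with probability tending to one.

The event $G_n$ does not depend on $\xi$. So the Lipschitz bound on $\log W^x$ gives $\mathbb E[W^x;G_n^c]/Z_n\to0$ for every $x$. If $x$ and $x'$ have the same coordinate sum, then $Y_0^x-Y_0^{x'}\to0$ uniformly on $G_n$. Thus $\log u^{(j)}$ is a $\theta$-Lipschitz function of the coordinate sum.

*Step 3: identification.* The densities $u^{(j)}$ define an exchangeable law $\mu$, which is the required limit. The remaining argument is a variant of de Finetti's theorem for exponential families; compare [7].

Let $\Pi$ be the directing measure of $\mu$. Given $j$ coordinates, the conditional density of the next $k$ is the exponential of a $\theta$-Lipschitz function of their sum. As $j\to\infty$, these conditional laws converge weakly to $\Pi^{\otimes k}$ almost surely. By Arzelà–Ascoli, $\Pi^{\otimes k}$ has density $e^{v_k(x_1+\dots+x_k)}$ with respect to $F^{\otimes k}$, where $v_k$ is $\theta$-Lipschitz. Consequently, for points in the support of $F$,
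$$\Big|\sum_{i\le k}v_1(x_i)-\sum_{i\le k}v_1(x_i')\Big|\le\theta\Big|\sum_{i\le k}x_i-\sum_{i\le k}x_i'\Big|.$$
Take support points $x<y<x'$. Compare $k$ copies of $y$ with $k$ terms from $\{x,x'\}$ whose sum is within $x'-x$ of $ky$. Letting $k\to\infty$ shows that $v_1$ is affine on the support. So $\Pi=F_z$ for a random $z$. ∎

We next exclude the possibility that $\nu$ is one of these product measures. We use two classical facts about independent non-constant random variables $\xi,\zeta$.

- If $\min(\xi,\zeta)$ is independent of $\xi-\zeta$, then both are exponential or both are geometric, up to a common shift and positive scaling [5].
- If both are positive and $\xi+\zeta$ is independent of $\xi/\zeta$, then both are gamma with a common scale [17].

**Lemma 4.3.** *If $\nu=F_z^{\otimes}$ for some $z$, then the model is solvable.*

*Proof.* Here $z>0$, since $a>0$. Fix $s\in(0,z)$, and let $\tilde{\mathbb E}$ be the expectation under which the $I_k$ with $k\ge1$ have law $F_{z-s}$. The sequence $I'$ is i.i.d., and $Y_n-Y_0=X_n-X_0+V_n-V_0$. So for bounded measurable $h\ge0$,
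$$\mathbb E[h(I_0')]=\frac{\mathbb E[h(I'_0)e^{-s(Y_n-Y_0)}]}{\mathbb E[e^{-sI_1}]^n}=\tilde{\mathbb E}\big[h(I_0')e^{sV_0}e^{-sV_n}\big].$$
We have
$$V_n=\big(V_0+\omega(0,n]-(X_n-X_0)\big)\oplus(U_{0,n}-X_n).$$
Since $F_{z-s}$ has positive mean, the first term tends to $-\infty$. The second is independent of $(I_0',V_0)$ and converges in law to a finite variable. Also $V_n\ge\omega_n$. Hence $\tilde{\mathbb E}[e^{-sV_n}\mid I_0',V_0]$ converges boundedly to a constant $c(s)>0$.

Fatou's lemma with $h=1$ gives $\mathbb E[e^{sV_0}]<\infty$. Dominated convergence then gives $c(s)\mathbb E[h(I'_0)e^{sV_0}]=\mathbb E[h(I_0')]$. Thus $I_0'$ and $V_0$ are independent.

Each of $I_0'$ and $V_0$ is $\omega_0$ plus an independent variable, so neither is constant. Moreover,
$$(-I_0')\oplus(-V_0)=-\omega_0,\qquad I_0'-V_0=X_0-Y_{-1},$$
and these two variables are independent. Apply the first fact to $(I_0',V_0)$, or the second to $(e^{-I_0'},e^{-V_0})$. ∎

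*Proof of Theorem 1.4.* By Lemma 4.3, the ergodic measure $\nu$ differs from every $F_z^\otimes$. By the ergodic theorem,
$$\mu\perp\nu\quad\text{on }\sigma(I_k:k\le-r),\text{ for every }r\ge0. \tag{4.2}$$
Let $\nu_n$ be the law of $I'$ under $\mathbb P_n$. It is a mixture of the measures $\nu(\,\cdot\mid I_1+\dots+I_n\le x)$.

(a) The total variation distance between $\nu_n$ and $\nu$ on $\sigma(I_k:k\le-r)$ is at most the supremum in the statement. This distance is lower semicontinuous under weak convergence. Apply Proposition 4.2 and (4.2).

(b) Suppose that $\nu$ is such a Gibbs measure. The conditional law of a finite block given all other coordinates then has a density bounded above and below with respect to a fixed product measure. For blocks in $\{k\le0\}$, this conditional law is the same under $\nu_n$. So the marginals of $\nu_n$ on these blocks converge setwise, and the marginals of $\mu$ are equivalent to those of $\nu$.

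Fix a bounded measurable $h$ and $\epsilon>0$. By summability, for large $r$ the conditional expectation $\nu(h(I_{-r})\mid I_k,\ k\ne-r)$ is within $\epsilon$ of a bounded function $h_r$ of $\{I_k:0<|k+r|\le r\}$. The same holds for $\nu_n$. Passing to the limit gives
$$\big|\mu(h(I_{-r})\mid I_k,\ k\le0,\ k\ne-r)-h_r\big|\le\epsilon\qquad\mu\text{-a.s.}$$
This conditional expectation equals $\int h\,dF_z$, where $z$ is the mixing parameter.

All the $F_z$ are equivalent. Hence $h_r$ is within $\epsilon$ of a constant almost surely under $\mu$, and therefore under $\nu$. Since $\epsilon$ and $h$ are arbitrary, $\nu$ is i.i.d. Then $\nu_n=\nu$ on $\sigma(I_k:k\le0)$, which contradicts (4.2).

(c) Suppose that $\nu$ is Markov of order $r$. The density $d\nu_n/d\nu$ on $\sigma(I_k:k\le0)$ then depends only on $I_{1-r},\dots,I_0$. It converges in $L^1(\nu)$, by the total variation statement in Proposition 4.2. So $\mu\ll\nu$, which again contradicts (4.2). ∎
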